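# A Short Convergence Proof for Asynchronous Block Iterations for Almost Linear Equations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bhaya, Kaszkurewicz, and Mota proved that asynchronous block iterations with bounded delays converge to the solution of $Ax=F(x)$ under three hypotheses: $F$ is block-diagonal and Lipschitz-continuous, the iteration map preserves a product set containing the solution, and a nonnegative comparison matrix $H$ has spectral radius less than one. We prove their theorem, including exponential stability, by one induction, which bounds the error by a tail of the Neumann series of $H$. No weight vector, weighted norm, Liapunov function, or Perron–Frobenius theory is used. On linear examples with maximal delays, the bound equals the true error multiplied by $(I-H)^{-1}$.

## 1. INTRODUCTION

In an asynchronous iteration, a processor computes with whatever data it has received, so a single update may combine values of many different ages. For the almost linear equation $Ax=F(x)$, Bhaya, Kaszkurewicz, and Mota (1991, Theorem 2.1) showed that bounded delays do not prevent convergence on an invariant product set, provided that a certain nonnegative matrix $H$ satisfies $\rho(H)<1$. Results of this type go back to Chazan and Miranker (1969), Miellou (1975), and Baudet (1978); see the survey of Frommer and Szyld (2000). This paper concerns only how simply the theorem can be proved.

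The proofs known to us fall into three groups:

- (a) Delayed errors are stacked into an augmented state, to which a comparison lemma and a Liapunov theorem are applied (Kaszkurewicz, Bhaya, and Šiljak, 1990; Bhaya, Kaszkurewicz, and Mota, 1991).
- (b) The iteration map is shown to contract a weighted maximum norm, and the iterates are followed through a nested sequence of boxes (El Tarazi, 1982; Bertsekas, 1983; Bertsekas and Tsitsiklis, 1989).
- (c) A geometric bound in a weighted maximum norm is checked directly by induction (Feyzmahdavian, Charalambous, and Johansson, 2014; Feyzmahdavian and Johansson, 2023, Lemma 3.1).

Approach (c) is the shortest, and it is written out in Appendix A for comparison. Like the other two, it first needs a vector $w>0$ and a number $\theta<1$ with $Hw\le\theta w$, and it then measures errors in the norm defined by $w$. Our proof dispenses with both steps. If $d$ bounds the delays and the vector $c$ bounds the initial block errors, we take as induction hypothesis that the block errors at time $k$ are at most

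$$\sum_{s\ge k/(d+1)}H^sc .$$

The inductive step is a shift of the summation index.

The ingredients have precedents. A Neumann tail is the classical error bound for *synchronous* contractions in a vectorial norm (Perov, 1964; Ortega and Rheinboldt, 1970, Section 13.1). The closest asynchronous work is the walk-sum analysis of Chandrasekaran, Johnson, and Willsky (2008) and of Ozdaglar, Shah, and Yu (2020). These authors treat particular linear algorithms by identifying the walks in a graph that have already been summed, and bounding the longer walks that remain. Comparison with the maximally delayed system is used for positive systems by Liu, Yu, and Wang (2009), and our tails define nested boxes in the sense of Bertsekas (1983). What we add is the direct use of the tail as the induction hypothesis for the nonlinear delayed iteration, with no enumeration of walks. We have not found this proof in the literature.

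Section 2 contains the proof and its extension to nonstationary and relaxed iterations. Section 3 tests the error bound on a linear example, and Section 4 concludes.

## 2. CONVERGENCE OF THE ASYNCHRONOUS BLOCK ITERATION

Let $\mathbb R^n=\mathbb R^{n_1}\times\cdots\times\mathbb R^{n_m}$. Each factor carries a norm $\|\cdot\|$, and matrix blocks carry the induced norms. For $x=(x_1,\dots,x_m)$ we write

$$[x]:=(\|x_1\|,\dots,\|x_m\|)^T ,$$

and inequalities between vectors are understood componentwise.

Let $A=M-N$, where $N=(N_{ij})$ and $M=\operatorname{diag}(M_1,\dots,M_m)$ has nonsingular blocks. The solutions of $Ax=F(x)$ are the fixed points of

$$G(x):=M^{-1}Nx+M^{-1}F(x). \tag{1}$$

The four assumptions below are those of Bhaya, Kaszkurewicz, and Mota (1991).

**Assumption 1 (Block structure).** $F$ is defined on a product set $D=D_1\times\cdots\times D_m$, with $D_i\subset\mathbb R^{n_i}$, and $F(x)=(F_1(x_1),\dots,F_m(x_m))$.

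**Assumption 2 (Lipschitz condition).** $\|F_i(u)-F_i(v)\|\le l_i\|u-v\|$ for all $i$ and all $u,v\in D_i$.

**Assumption 3 (Invariant set).** $D$ is closed, $G(D)\subset D$, and $G$ has exactly one fixed point $x^*$ in $D$.

At time $k\ge0$, processor $i$ uses the value that block $j$ had at the integer time $d^i_j(k)$.

**Assumption 4 (Bounded delays).** There is an integer $d\ge0$ such that $k-d\le d^i_j(k)\le k$ for all $i,j,k$.

Starting from any $x(-d),\dots,x(0)\in D$, the asynchronous block iteration is

$$x_i(k+1)=G_i\big(x_1(d^i_1(k)),\dots,x_m(d^i_m(k))\big),\qquad i=1,\dots,m. \tag{2}$$

If only $x(0)$ is given, we set $x(k)=x(0)$ for $k<0$. Define the nonnegative matrix $H=(h_{ij})$ by

$$h_{ij}:=\begin{cases}\|M_i^{-1}N_{ii}\|+\|M_i^{-1}\|\,l_i,& i=j,\\ \|M_i^{-1}N_{ij}\|,& i\ne j.\end{cases} \tag{3}$$

For $y\in D$,

$$G_i(y)-x_i^*=\sum_jM_i^{-1}N_{ij}(y_j-x_j^*)+M_i^{-1}\big(F_i(y_i)-F_i(x_i^*)\big),$$

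so the triangle inequality gives

$$[G(y)-x^*]\le H\,[y-x^*]. \tag{4}$$

Suppose now that $\rho(H)<1$. The only result we quote is the standard bound on the powers of a square matrix (Horn and Johnson, 2013, Section 5.6): for each $\theta>\rho(H)$ there is a constant $C$ such that $\|H^s\|_\infty\le C\theta^s$ for all $s\ge0$. In particular, $\sum_{s\ge0}H^s$ converges to $(I-H)^{-1}$.

Let $c$ be the componentwise maximum of the initial errors $[x(k)-x^*]$, $-d\le k\le0$. We claim that, for every $k\ge-d$,

$$x(k)\in D\qquad\text{and}\qquad[x(k)-x^*]\le\sum_{s\ge k/(d+1)}H^sc , \tag{5}$$

where $s$ runs over the integers.

For $-d\le k\le0$ the sum starts at $s=0$, so it is at least $c$, and (5) holds.

Assume (5) up to time $k\ge0$. Fix $i$, and let $y$ be the argument of $G_i$ in (2). Each block of $y$ comes from an iterate with index between $k-d$ and $k$. Since $D$ is a product and the terms $H^sc$ are nonnegative,

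$$y\in D\qquad\text{and}\qquad[y-x^*]\le\sum_{s\ge(k-d)/(d+1)}H^sc .$$

Hence $G(y)\in D$, and by (4),

$$[G(y)-x^*]\le\sum_{s\ge(k-d)/(d+1)}H^{s+1}c=\sum_{s\ge(k+1)/(d+1)}H^sc .$$

As $x_i(k+1)=G_i(y)$, this is block $i$ of (5) at time $k+1$, and the induction is complete.

The right-hand side of (5) is the tail of a convergent series, so $x(k)\to x^*$. Bounding its terms by $C\theta^s\|c\|_\infty$ gives the rate. This establishes the theorem.

**Theorem 2.1.** *Let Assumptions 1–4 hold, and let the matrix $H$ of (3) satisfy $\rho(H)<1$. Then, for all initial values in $D$, the iteration (2) remains in $D$ and converges to $x^*$, with*

$$[x(k)-x^*]\le(I-H)^{-1}H^{\lceil k/(d+1)\rceil}c,\qquad k\ge0. \tag{6}$$

*Moreover, $x^*$ is exponentially stable in $D$: for each $\theta\in(\rho(H),1)$ there is a constant $C$, depending only on $H$ and $\theta$, such that*

$$\max_i\|x_i(k)-x_i^*\|\le\frac{C}{1-\theta}\,\theta^{k/(d+1)}\,\|c\|_\infty,\qquad k\ge0. \tag{7}$$

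**Comment 1.** The only properties of $G$ used in the induction are $G(D)\subset D$ and (4). Closedness of $D$ and uniqueness of $x^*$ play no role.

**Comment 2.** The condition $G(D)\subset D$ may be replaced by the requirement that $D$ contain the box

$$\{x:[x-x^*]\le(I-H)^{-1}c\},$$

because the bound in (5) then places each new iterate in $D$. This gives an explicit set of convergent starting values whenever $x^*$ is interior to $D$.

By Comment 1, the two extensions considered by Bhaya, Kaszkurewicz, and Mota need no new argument.

**Theorem 2.2.** *Let the splitting and the nonlinearity depend on $k$, and let the corresponding map $G^k$ be used in (2) at time $k$. Suppose that Assumptions 1–4 hold for every $k$, with the same $D$, $l_i$, $x^*$, and $d$. If the entrywise supremum $H$ of the matrices (3) is finite and $\rho(H)<1$, then the conclusions of Theorem 2.1 hold.*

*Proof.* Every $G^k$ maps $D$ into $D$ and satisfies (4) with this $H$. ∎

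**Theorem 2.3.** *Let Assumptions 1–4 hold. For $\omega_1,\dots,\omega_m>0$, put*

$$G^\omega_i(y):=(1-\omega_i)y_i+\omega_iG_i(y),\qquad H_\omega:=\operatorname{diag}(|1-\omega_i|)+\operatorname{diag}(\omega_i)H .$$

*If $G^\omega(D)\subset D$ and $\rho(H_\omega)<1$, then the conclusions of Theorem 2.1 hold with $G^\omega$ and $H_\omega$ in place of $G$ and $H$.*

*Proof.* By (4) and the triangle inequality, $[G^\omega(y)-x^*]\le H_\omega[y-x^*]$ for $y\in D$. ∎

**Corollary 2.4.** *Let Assumptions 1–4 hold, with $\rho(H)<1$, and let all the $\omega_i$ equal a number $\omega$ with $0<\omega<2/(1+\rho(H))$. If $G^\omega(D)\subset D$, then the relaxed iteration converges to $x^*$ for all initial values in $D$.*

*Proof.* Here $H_\omega=|1-\omega|I+\omega H$, so $\rho(H_\omega)\le|1-\omega|+\omega\rho(H)<1$. ∎

**Comment 3.** The hypothesis $G^\omega(D)\subset D$ is automatic if $D=\mathbb R^n$, or if $D$ is convex and all $\omega_i\le1$. It is not stated in the relaxed theorem of the 1991 paper, but it cannot simply be omitted. Take $n=1$, $A=M=1$, $N=0$, $F(x)=\max(-x,0)$, $D=[0,1]$, $l_1=0$, $d=0$, and $\omega=3/2$. Assumptions 1–4 hold and $H_\omega=1/2$, yet the relaxed iterates starting at $1$ are $1,-\tfrac12,1,-\tfrac12,\dots$. Theorem 2.1 is not affected by this point.

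## 3. EXAMPLE: A NONNEGATIVE LINEAR ITERATION

Let $H$ be any nonnegative $m\times m$ matrix with $\rho(H)<1$. Take scalar blocks, $D=\mathbb R^m$, $M=I$, $N=H$, and $F=0$. Then $x^*=0$, and (3) returns $H$. Let all initial values equal a vector $c\ge0$.

If every delay is maximal, then $x(k+1)=Hx(k-d)$, and so

$$x(k)=H^{\lceil k/(d+1)\rceil}c .$$

The error is exactly the first term of the sum in (5). Thus the bound (6) is the true error multiplied by $(I-H)^{-1}$, a factor independent of $k$ and $d$. For $c=(1,\dots,1)^T$ we have $\|H^rc\|_\infty=\|H^r\|_\infty\ge\rho(H)^r$, so (7) cannot hold with any $\theta<\rho(H)$.

For other delays, the first term alone is not a valid bound. Let

$$H=\begin{pmatrix}0&1/2\\1/2&0\end{pmatrix},\qquad c=\begin{pmatrix}1\\0\end{pmatrix},\qquad d=1,\qquad d^i_j(k)=k .$$

Then $x(2)=(1/4,0)^T$, which is not dominated by $Hc=(0,1/2)^T$. Fresher data can therefore make a component of the error larger, and the later terms in (5) allow for this.

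## 4. CONCLUDING REMARKS

A delay argument needs a majorant that decreases in time and advances by one stage when multiplied by $H$. The powers $H^rc$ advance correctly but need not decrease. The customary remedy is to construct a weight vector. The tails $\sum_{s\ge r}H^sc$ have both properties by inspection, and this accounts for the whole simplification.

Theorem 2.1 is thereby reduced to the triangle inequality (4), the convergence of the Neumann series, and one induction. The resulting error bound is componentwise and contains no parameter to be chosen.

## APPENDIX A. THE WEIGHTED MAXIMUM-NORM PROOF

For comparison only, we give approach (c) of the introduction in the most economical form that we know. It starts from (4) and from the same bound on matrix powers.

1. Choose $\theta\in(\rho(H),1)$ and set $w:=\sum_{s\ge0}\theta^{-s}H^s\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$. Then $w>0$ and $Hw=\theta(w-\mathbf 1)\le\theta w$.

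2. Define $V(k):=\max_i\|x_i(k)-x_i^*\|/w_i$. The iterates stay in $D$, because $D$ is an invariant product set. Step 1 and (4) then give
$$V(k+1)\le\theta\max_{k-d\le p\le k}V(p).$$

3. Conclude by induction that
$$V(k)\le\theta^{k/(d+1)}\max_{-d\le p\le0}V(p).$$

This proof sums a rescaled Neumann series in order to build a norm, and then carries out an induction in that norm. The proof in Section 2 carries out the induction on the series itself. It has no counterpart to the weights of step 1 or the scalar inequality of step 2.

## REFERENCES

Baudet, G. M. 1978. Asynchronous iterative methods for multiprocessors, *J. Assoc. Comput. Mach.* 25:226–244.

Bertsekas, D. P. 1983. Distributed asynchronous computation of fixed points, *Math. Programming* 27:107–120.

Bertsekas, D. P. and Tsitsiklis, J. N. 1989. *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall.

Bhaya, A., Kaszkurewicz, E., and Mota, F. 1991. Asynchronous block-iterative methods for almost linear equations, *Linear Algebra Appl.* 154–156:487–508.

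Chandrasekaran, V., Johnson, J. K., and Willsky, A. S. 2008. Estimation in Gaussian graphical models using tractable subgraphs: A walk-sum analysis, *IEEE Trans. Signal Process.* 56:1916–1930.

Chazan, D. and Miranker, W. 1969. Chaotic relaxation, *Linear Algebra Appl.* 2:199–222.

El Tarazi, M. N. 1982. Some convergence results for asynchronous algorithms, *Numer. Math.* 39:325–340.

Feyzmahdavian, H. R., Charalambous, T., and Johansson, M. 2014. Exponential stability of homogeneous positive systems of degree one with time-varying delays, *IEEE Trans. Automat. Control* 59; arXiv:1311.2897.

Feyzmahdavian, H. R. and Johansson, M. 2023. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees, *J. Mach. Learn. Res.* 24; arXiv:2109.04522.

Frommer, A. and Szyld, D. B. 2000. On asynchronous iterations, *J. Comput. Appl. Math.* 123:201–216.

Horn, R. A. and Johnson, C. R. 2013. *Matrix Analysis*, 2nd ed., Cambridge University Press.

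Kaszkurewicz, E., Bhaya, A., and Šiljak, D. D. 1990. On the convergence of parallel asynchronous block-iterative computations, *Linear Algebra Appl.* 131:139–160.

Liu, X., Yu, W., and Wang, L. 2009. Stability analysis of positive systems with bounded time-varying delays, *IEEE Trans. Circuits Systems II* 56:600–604.

Miellou, J.-C. 1975. Algorithmes de relaxation chaotique à retards, *RAIRO Anal. Numér.* 9(R-1):55–82.

Ortega, J. M. and Rheinboldt, W. C. 1970. *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press.

Ozdaglar, A., Shah, D., and Yu, C. L. 2020. Asynchronous approximation of a single component of the solution to a linear system, *IEEE Trans. Network Sci. Eng.* 7; arXiv:1411.2647.

Perov, A. I. 1964. On the Cauchy problem for a system of ordinary differential equations (in Russian), *Priblizhen. Metody Reshen. Differ. Uravn.* 2:115–134.
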